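# The Price of Error Correction in Max–Min Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error-correcting tournament selects the best of $k$ players despite a number of wrong outcomes proportional to its depth, at little cost in size or depth. We determine what such protection costs for an arbitrary circuit of max and min nodes, when errors are counted along the path followed from the root. For circuits of size $s$ and depth $d$, tolerating an $\varepsilon$ fraction of errors takes size $s^{\Theta(1+\log d/\log(\varepsilon^{-1}\log s))}$ in the worst case. If $\varepsilon$ is constant and the depth must remain $O(d)$, it takes size $s^{\Theta(\log(d/\log s))}$.

The lower bounds follow from a structural fact: error correction implies parallelism. Every Boolean circuit of size $S$, monotone or not, that tolerates a constant fraction of these errors is equivalent to a circuit of depth $2^{O(\sqrt{\log S\log\log S})}$.

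## 1 Introduction

We study decisions that are made through a sequence of unreliable binary choices. The choices form a circuit in which every node selects the larger or the smaller of two inputs. A decision is reached by walking from the root to a leaf and asking a predictor at each node which way to go.

Beygelzimer, Langford and Ravikumar [1] treated the maximum of $k$ inputs. Their tournaments have depth $O(\log k)$, use $O(k\log k)$ comparators, and withstand $\Omega(\log k)$ wrong comparisons. This gives a reduction from multiclass to binary classification with a constant regret ratio.

General max–min circuits also describe dynamic programs and two-player games. On Boolean inputs they are the monotone circuits, and a node that passes on the wrong input is a *short-circuit* fault in the sense of Kleitman, Leighton and Ma [2]. Kalai, Lewko and Rao [3] showed that every formula can be made to tolerate a constant fraction of faults on each path at polynomial cost; see also [4]. For circuits, Efremenko et al. [5] obtained size $s^{O(\log s)}$. Kalai and Saxena [6] obtained polynomial size for circuits of polylogarithmic depth, by letting the depth grow to a polynomial.

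These constructions recover from an error by returning to an earlier position. In a circuit the current node does not determine the earlier ones, so they must be stored, and each stored node multiplies the size by $s$. A logarithmic number of stored positions appears in [5] and in the small-memory interactive coding schemes surveyed by Fathollahi et al. [7], who ask whether it is necessary.

Three questions arise.

1. Can the walk through every circuit be protected at polynomial cost? If not, what is the right cost?
2. Is the cost higher when the depth may grow only by a constant factor, as in [1]?
3. What is special about the functions that can be protected cheaply?

We answer them for an adversary who is charged for the errors made during the walk. For monotone circuits of size $s$ and depth $d$, the worst-case size is as follows.

| Fraction of errors | Allowed depth | Necessary and sufficient size |
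|---|---|---|
| any $\varepsilon\le 1/20$ | unrestricted | $s^{\Theta(1+\log d/\log(\varepsilon^{-1}\log s))}$ |
| constant $\varepsilon\le 1/20$ | $O(d)$ | $s^{\Theta(\log(d/\log s))}$ |

For constant $\varepsilon$, the worst-case cost is therefore polynomial exactly when $d$ is polylogarithmic in $s$. It rises to $s^{\Theta(\log s/\log\log s)}$ for deep circuits. If the depth must stay linear, the cost is polynomial only when $d=O(\log s)$, which is the regime of [1] and [3]. To our knowledge these are the first superpolynomial lower bounds on the cost of tolerating a small constant fraction of such errors.

The answer to the third question needs no monotonicity. A resilient circuit of size $S$ can be replaced by an ordinary circuit of depth $S^{o(1)}$. For comparison, the classical bound for arbitrary circuits is $O(S/\log S)$ [8]. It follows that *every* function of $n$ bits with polynomial-size circuits and depth complexity $n^{\Omega(1)}$ has resilient size $n^{\Theta(\log n/\log\log n)}$.

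The proof treats tolerance of errors as permission to be imprecise. A walker who wants to skip far ahead need not land on the correct path, since any node a few steps below that path will do. If there are many such nodes, a small fixed sample contains one. If there are few, the circuit is much narrower at that smaller scale. A circuit of size $S$ can narrow by a factor $S^{1/L}$ only $L$ times, so long skips must be available.

There is a second way to count errors in a circuit, used in [5, 6]. It fixes a set of faulty gates and limits their number on every path, including paths that the walk never takes. The two conventions agree for formulas. Our upper bounds hold under both. Our lower bounds are for errors counted along the walk. We claim no lower bound for the other convention, or for the private-memory protocols of [7].

**Paper overview.** Section 2 defines resilience. Section 3 gives the two constructions. Section 4 proves that resilient circuits can be parallelized, which is the main new step. Section 5 combines this with a bound on rounds of communication to show that both constructions are optimal, up to a constant in the exponent.

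## 2 Preliminaries

Logarithms are to base 2, all functions are nonconstant, and $0<\varepsilon\le 1/20$.

A *circuit* is a directed acyclic graph with one root. Its leaves are literals, and its other nodes are AND or OR gates with two children, which may coincide. Its *size* is its number of nodes. It is *monotone* if no literal is negated. Reading OR as max and AND as min turns a monotone circuit into a tournament on real inputs. By thresholding, equivalent monotone circuits give equivalent tournaments.

A circuit is *leveled* if all root-to-leaf paths have the same length. We then write $\operatorname{lev}(v)$ for the distance from the root to $v$. Inserting gates $u\wedge u$ levels any circuit. This keeps its depth, at most squares its size, and has no effect on the game below.

Let a circuit compute $f$, and fix an input $z$. A token starts at the root. Alice moves it to a child at OR gates, and Bob does so at AND gates. Alice wins if it reaches a true leaf, and Bob wins otherwise. The *favorite* is Alice if $f(z)=1$ and Bob if $f(z)=0$. An adversary plays for the other side. It may also overrule a move of the favorite, which counts as one *fault*.

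The circuit *tolerates $t$ faults* if, for every $z$, the favorite has a strategy that wins every play with at most $t$ faults. A circuit of depth $D$ is *$\varepsilon$-resilient* if it tolerates $\lfloor\varepsilon D\rfloor$ faults.

A circuit that tolerates $t$ faults also computes $f$ when a fixed set of gates is short-circuited, provided no path contains more than $t$ of them. Otherwise the adversary could keep the token on nodes that carry the root's wrong value, overruling the favorite only at short-circuited gates.

In a circuit that tolerates $t$ faults, the *margin* $a_z(v)$ is the largest $j\in\{0,\dots,t\}$ such that the favorite can win from $v$ against $j$ faults. It is $-1$ if there is no such $j$. The definition gives three properties:

- Every child $u$ of $v$ has $a_z(u)\ge a_z(v)-1$.
- If the favorite moves at $v$, some child has margin at least $a_z(v)$.
- If the other side moves at $v$, both children have margin at least $a_z(v)$.

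Suppose a classifier plays for the favorite in an $\varepsilon$-resilient circuit of depth $D$, and fails to choose a child of largest margin $rD$ times in expectation. By Markov's inequality it loses with probability at most $r/\varepsilon$. Thus $1/\varepsilon$ plays the role of the regret ratio in [1].

In the *Karchmer–Wigderson (KW) game* for $f$, Alice holds $z\in f^{-1}(1)$ and Bob holds $z'\in f^{-1}(0)$. They communicate to find a literal that is true on $z$ and false on $z'$. In the monotone game the literal must be a variable. The least worst-case number of bits equals the least depth of a circuit for $f$, and likewise in the monotone case [9]. An *exchange* is one message from Alice followed by one from Bob.

## 3 The Stack Tournament Algorithm

**Theorem 1 (Linear Depth).** *Every circuit of size $s\ge4$ and depth $d\ge1$ has an equivalent $\frac1{20}$-resilient circuit of depth at most $100d$ and size $s^{O(\log(2+d/\log s))}$.*

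**Theorem 2 (Unrestricted Depth).** *Every such circuit has an equivalent $\varepsilon$-resilient circuit of size*
$$s^{O(1+\log d/\log(\varepsilon^{-1}\log s))}.$$

Both constructions preserve monotonicity. Their ingredients have precedents: rewinding comes from [10, 3], geometrically spaced checkpoints from [11, 5], and trading depth for size from [6]. We give full proofs because we need the bounds for the adversary of Section 2 and for all parameters.

### 3.1 Algorithm Description

Level the given circuit $C$. We define a new game whose state is a stack $g_0,\dots,g_h$ of nodes of $C$, together with the number of objections each player has made. Initially the stack contains only the root $g_0$.

**Algorithm 1** (one round, with fault budget $t$).

1. Alice may object. If she does not, Bob may object.
2. A player who objects for the $(t+1)$st time loses. Any other objection removes the top entry, unless $h=0$, and ends the round.
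3. If nobody objects, an entry is pushed. A fixed *policy* decides whether this is a *copy* of $g_h$ or a *step*. In a step, the player who moves at $g_h$ chooses a child of $g_h$ to push.
4. The policy may then delete entries other than $g_0$, or overwrite entries by copies of lower ones.
5. If the top $t+1$ entries are the same leaf, the game ends at that leaf.

**Lemma 3.** *Suppose every play has at most $N$ pushes and at most $\Sigma$ different stacks can occur. Then for every $D\ge3N+4t+2$ there is a circuit equivalent to $C$, of depth $D$ and size $O(\Sigma D^2)$, that tolerates $t$ faults.*

**Proof.** At most $2t+1$ rounds contain an objection, and each has at most two binary moves. Every other round has at most three. So the reachable positions form an acyclic graph of depth at most $D$. Make Alice's positions OR gates and Bob's positions AND gates.

Suppose $C(z)=1$; the other case is symmetric. Let $\alpha$ count Alice's objections. Let $\gamma$ be the number of entries at or above the lowest entry that is false on $z$, or $0$ if there is none. Alice objects exactly when $\gamma>0$, and at a true OR gate she chooses a true child. We claim that $\alpha+\gamma$ never exceeds the number of faults.

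An objection by Alice either lowers $\gamma$ by one or is a fault. An objection by Bob does not raise $\gamma$. A push raises $\gamma$ by at most one, and only if Alice's objection or her choice of child was overruled. Line 4 never raises $\gamma$. This proves the claim.

With at most $t$ faults, Alice therefore never loses in line 2. Nor does the game end at a false leaf, since that requires $\gamma\ge t+1$.

Finally, remove the constant leaves created by line 2 through Boolean simplification. A gate that becomes a constant is either won by the favorite or never reached under her strategy. If a gate is replaced by its other child and she wins from that gate, she wins from the child with the same budget. Pad the result to depth $D$. ∎

### 3.2 Analysis for Linear Depth

**Proof of Theorem 1.** Let $b$ be the least power of two with $b\ge\log s$. A *block* is an interval of positions $[p,p+Q)$, where $Q\ge b$ is a power of two and $Q$ divides $p\ge0$. Any two blocks are nested or disjoint.

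The policy copies if the top entry is a leaf, and steps otherwise. When a step brings the height to $h$, it overwrites every block of the form $[h-2Q,h-Q)$ by that block's first entry. Let $h^*$ be the position of the lowest leaf on the stack, or $h$ if there is none. Leaves are never overwritten, so positions $1,\dots,h^*$ were all pushed by steps.

*Depth.* Let $N$ be the number of pushes so far. We claim that
$$2i-\operatorname{lev}(g_i)\le N\qquad\text{for all }i\le h^*. \tag{1}$$
Pushes and removals preserve (1). Consider the overwriting of a block $[p,p+Q)$.

If position $p$ has not been overwritten from a lower position since it was filled, then at least $2Q$ pushes have occurred since that time. So $2p-\operatorname{lev}(g_p)\le N-2Q$, and (1) holds throughout the block. Otherwise $p$ was last overwritten as part of a larger block, which contains $[p,p+Q)$. At that time (1) held for all these positions with the same node $g_p$, and $N$ has not decreased. This proves (1).

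There are at most $2t$ removals, so $N\le h+2t$. Just after a step, (1) gives $2h-d\le h+2t$. Hence $h^*\le d+2t$ and $h\le d+3t$ at all times, and $N\le d+5t$. Take $t=3d+2$. Lemma 3 applies with
$$D=3d+19t+2=20t\le100d.$$

*Size.* Every block $[p,p+Q)$ with $p+2Q\le h^*$ is constant. It was made constant when position $p+2Q$ was last pushed, and later overwriting keeps it so.

Put $e_Q=\max\{0,Q(\lfloor h^*/Q\rfloor-1)\}$. The interval $[e_{2Q},e_Q)$ consists of at most two such blocks. So the entries in $[0,e_b)$ are described by $O(\log(2+d/b))$ nodes.

The interval $[e_b,h^*]$ has at most $2b$ positions, of which at most two are multiples of $b$. At any other position $i$, the entry is $g_{i-1}$ or a child of $g_{i-1}$, since all operations preserve this property. These entries therefore have $s^{O(1)}3^{2b}=s^{O(1)}$ possibilities. Together with $h$ and $h^*$, this describes the stack. ∎

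### 3.3 Analysis for Unrestricted Depth

The second policy waits before forgetting. The wait is long enough that undoing it costs a number of objections proportional to the work that would be lost.

**Proof of Theorem 2.** Set
$$\mu=\min\{s,\lfloor 1/(20\varepsilon)\rfloor\},\qquad B=\mu\lceil\log s\rceil,\qquad w=\lceil\log_B(d+1)\rceil .$$
Then $w=O(1+\log d/\log(\varepsilon^{-1}\log s))$.

For $\ell\ge1$, obtain $\ell^-$ by setting the lowest nonzero base-$B$ digit of $\ell$ to zero. Let $\operatorname{ch}(\ell)=\{\ell,\ell^-,(\ell^-)^-,\dots,0\}$. The elements of $\operatorname{ch}(\ell-1)$ that are at most $\ell^-$ form $\operatorname{ch}(\ell^-)$. Define $P(0)=G(0)=0$ and
$$P(\ell+1)=P(\ell)+G(\ell)+1\quad(\ell\ge0),\qquad G(\ell)=\left\lceil\frac{P(\ell)-P(\ell^-+1)}{\mu}\right\rceil\quad(\ell\ge1).$$

Suppose the top node has level $\ell$ and occurs $r+1$ times. The policy copies if $\ell=d$ or $r<G(\ell)$. Otherwise it steps and, if $\ell\geq1$, deletes all entries whose level is strictly between $\ell^-$ and $\ell$.

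By induction, the set of levels on the stack is $\operatorname{ch}(\ell)$ or $\{\ell\}\cup\operatorname{ch}(\ell-1)$. Each lower level $j$ in this set is represented by $G(j)+1$ copies of one node. So the stack is determined by $r$ and at most $w+2$ nodes.

*Depth.* Call the stack *sealed* if $\ell\ge1$ and level $\ell-1$ is absent. This never happens when $\ell=d$. Define
$$\Phi=\begin{cases}P(\ell)+r-\mu\,(G(\ell)-r)&\text{if the stack is sealed,}\\ P(\ell)+r&\text{otherwise.}\end{cases}$$
Every push raises $\Phi$ by at least one. A removal with $r>0$ lowers it by at most $1+\mu$.

A removal with $r=0$ exposes a level $j$ and leaves $\Phi=P(j+1)-1$. If the stack was unsealed, then $j=\ell-1$ and $\Phi$ drops by one. If it was sealed, then $j=\ell^-$ and the old value was $P(\ell)-\mu G(\ell)\le P(j+1)$. So again $\Phi$ drops by at most one.

Since $\Phi$ starts at $0$ and never exceeds $P(d)+t$, there are at most $P(d)+t+2t(1+\mu)$ pushes. Take $t=3P(d)+2$. Lemma 3 applies with $D=(14+6\mu)t\le t/\varepsilon$.

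*Size.* It remains to show that $P(d)=s^{O(w)}$. Let $H_j$ be the supremum of $P(a+B^j)-P(a+1)$ over multiples $a$ of $B^j$. Thus $H_0=0$.

Fix a multiple $a$ of $B^{j+1}$, and put $x_i=P(a+iB^j)-P(a+1)$. Then $x_1\le H_j$. For $1\le i<B$ we have $(a+iB^j)^-=a$, so
$$x_{i+1}\le(1+1/\mu)\,x_i+2+H_j.$$
It follows that $H_{j+1}+2\le Be^{B/\mu}(H_j+2)$. Hence
$$P(d)\le H_w+1\le2\,(Be^{B/\mu})^w=s^{O(w)}.\qquad∎$$

## 4 Error Correction Implies Parallelism

The next theorem applies to every resilient circuit, however it was built.

**Theorem 4 (Round Bound).** *Let a leveled $\varepsilon$-resilient circuit of size $S$ and depth $D\ge2$ compute $f$, and let $L,b\ge1$ be integers. The KW game for $f$ has protocols that output a leaf of this circuit, send*
$$O\big((2^b+L\,S^{1/L}\log S)\log S\big)$$
*bits per message, and use respectively*

*(a) at most $(5\varepsilon^{-1}\log^2D)^L$ exchanges;*

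*(b) at most $3\theta D/b+1$ exchanges, for any $\theta\in(0,\frac12]$ with $D/b\ge(2/(\varepsilon\theta^2))^{L+1}$.*

We first draw two consequences for general circuits.

**Corollary 5 (Depth Bound).** *A function with an $\varepsilon$-resilient circuit of size $S\geq4$ has a circuit of depth*
$$2^{O\left(\sqrt{\log S\cdot\log(\varepsilon^{-1}\log S)}\right)}.$$
*The second circuit is monotone if the first is.*

**Proof.** Level the circuit and put $\Lambda=5\varepsilon^{-1}\log^2S$. If $\Lambda>S$ or $D<2$, the circuit itself suffices. Otherwise apply part (a) with $b=1$ and $L=\lceil\sqrt{\log S/\log\Lambda}\,\rceil$. The total communication is $O(\Lambda^L L\,S^{1/L}\log^2S)=2^{O(\sqrt{\log S\log\Lambda})}$. ∎

**Corollary 6.** *Fix $\varepsilon$. If functions $f_n$ have circuits of size $n^{O(1)}$ and require depth $n^{\Omega(1)}$, then their smallest $\varepsilon$-resilient circuits have size $n^{\Theta(\log n/\log\log n)}$.*

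**Proof.** Theorem 2 gives the upper bound. Corollary 5 gives $\log S\log\log S=\Omega(\log^2n)$. ∎

For non-monotone circuits some hypothesis is to be expected. By Theorem 2, any superpolynomial gap between resilient size and ordinary size would separate polynomial size from polynomial size with polylogarithmic depth. Section 5 needs no hypothesis in the monotone case.

### 4.1 Protocol Description

Given the inputs $z,z'$ of the KW game, let
$$m(v)=\min\{a_z(v),a_{z'}(v)\}.$$
The root has $m=\lfloor\varepsilon D\rfloor$, and any leaf with $m\ge0$ solves the game. The properties of margins give the following at every gate $v$.

- **(M1)** Every child $u$ has $m(u)\ge m(v)-1$.
- **(M2)** Some child $u$ has $m(u)\ge m(v)$.

The *cone* $V(v,r)$ is the set of nodes reachable from $v$ along at most $r$ edges. Put $K=S^{1/L}$. For $1\le j\le L$, let $V_j(v)$ be the largest cone $V(v,r)$ with at most $K^j$ nodes.

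Choose a set $Z_j(v)\subseteq V_j(v)$ of at most $K\ln S+1$ nodes that meets every cone $V(u,\rho)\subseteq V_j(v)$ with more than $K^{j-1}$ nodes. Such a set exists. It is enough to meet the smallest such cone for each $u$, and each of these at most $S$ cones contains more than a $1/K$ fraction of $V_j(v)$. A sample of $\lfloor K\ln S\rfloor+1$ random nodes misses any one of them with probability less than $1/S$. Set
$$Z(v)=V(v,b)\cup Z_1(v)\cup\dots\cup Z_L(v).$$
These sets depend only on the circuit.

The protocol also uses an *allowance*. This is a nondecreasing function $A$ on $\{0,\dots,D\}$ with $0\le A(x)\le\varepsilon x$.

**Algorithm 2** (leaping descent). Start with $v$ at the root, and repeat until $v$ is a leaf:

1. Alice sends $a_z(w)$ for every $w\in Z(v)$.
2. Bob names a node $w\in Z(v)$ of greatest level among those satisfying
$$m(w)\ge m(v)-A\big(\operatorname{lev}(w)-\operatorname{lev}(v)\big). \tag{2}$$
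3. Both players replace $v$ by $w$.

Each exchange makes one *leap*. By (M2), every leap advances at least $b$ levels or ends at a leaf. The total allowance is at most $\varepsilon D$, so the final leaf has $m\ge\lfloor\varepsilon D\rfloor-\varepsilon D>-1$. Margins are integers, so the protocol is correct. Its messages have the length stated in Theorem 4.

### 4.2 Round Analysis

Fix a run. It visits nodes $v_0,\dots,v_R$ at levels $0=h_0<\dots<h_R=D$. A *window* $[i,l]$ has $l-i$ leaps and *length* $h_l-h_i$. It has *rank at most $j$* if
$$|V(v_i,h_l-h_i)|\le K^j.$$
Every window has rank at most $L$, and a window of rank at most $0$ has no leaps.

Define the *slack*
$$\sigma(i,p)=A(h_p-h_i)-\sum_{i<q\le p}A(h_q-h_{q-1}).$$
This is the allowance gained by replacing the leaps from $v_i$ to $v_p$ with a single leap.

**Lemma 7 (Narrowing).** *Let $[i,l]$ have rank at most $j$, where $1\le j\le L$. If $i+2\le p\le q\le l$ and $h_q-h_p\le\sigma(i,p)$, then $[p,q]$ has rank at most $j-1$.*

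**Proof.** We have
$$V(v_p,h_q-h_p)\subseteq V(v_i,h_l-h_i)\subseteq V_j(v_i).$$
If the first cone has more than $K^{j-1}$ nodes, it contains some $w\in Z_j(v_i)$. By (M1), and by (2) applied to each leap from $v_i$ to $v_p$,
$$m(w)\ge m(v_p)-\sigma(i,p)\ge m(v_i)-A(h_p-h_i).$$
Since $\operatorname{lev}(w)\ge h_p$ and $A$ is nondecreasing, $w$ satisfied (2) at $v_i$. But $h_p>h_{i+1}$, which contradicts Bob's choice of $v_{i+1}$. ∎

The two parts of the theorem use different allowances.

**Proof of Theorem 4(a).** Put $\lambda=\varepsilon/\log D$ and $A(x)=\lambda x\log x$, with $A(0)=0$. For $x,y\ge1$,
$$A(x+y)-A(x)-A(y)=\lambda x\log\frac{x+y}x+\lambda y\log\frac{x+y}y\ge\lambda\min\{x,y\}.$$
In particular $A$ is superadditive and $\sigma(i,i+2)\ge\lambda$. Moreover, for $i<p<q$,
$$\sigma(i,q)\ge\sigma(i,p)+\lambda\min\{h_p-h_i,\ h_q-h_p\}. \tag{3}$$

Let $n_j$ be the largest number of leaps in a window of rank at most $j$, so $n_0=0$. For $j\geq1$, consider such a window $[i,l]$ with at least two leaps. Start at $p=i+2$, and take the largest $q\le l$ with $h_q-h_p\le\sigma(i,p)$. By Lemma 7, the window $[p,q]$ has at most $n_{j-1}$ leaps. If $q<l$, restart from $q+1$.

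At a restart, $h_{q+1}-h_p>\sigma(i,p)$. Also $h_p-h_i\ge A(h_p-h_i)\ge\sigma(i,p)$. So (3) gives
$$\sigma(i,q+1)\ge(1+\lambda)\,\sigma(i,p).$$
The slack starts at $\lambda$ or more and never exceeds $A(D)\le\lambda D^2$. As $\log(1+\lambda)\ge\lambda$, the number of restarts is at most $I=2\varepsilon^{-1}\log^2D$.

Therefore $n_j\le2+I(n_{j-1}+1)+n_{j-1}$, and so
$$n_j+1\le(I+3)(n_{j-1}+1)\le5\varepsilon^{-1}\log^2D\cdot(n_{j-1}+1).$$
Since $R\le n_L$, the bound follows. ∎

**Proof of Theorem 4(b).** Put $g=b/\theta$. Call a leap *short* if its length is less than $g$, and *long* otherwise. Let $A(x)=0$ for $x<g$ and $A(x)=\varepsilon x$ for $x\ge g$. Let $X(p)$ be the total length of the short leaps among the first $p$ leaps.

There are at most $\theta D/b$ long leaps and at most $X(R)/b+1$ short ones. So it suffices to prove $X(R)\le2\theta D$.

Suppose not, and choose $l$ to maximize $X(l)-\theta h_l$. Then $h_l\ge X(l)>\theta D$, and
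$$X(l)-X(i)\ge\theta\,(h_l-h_i)\qquad\text{for all }i\le l. \tag{4}$$

Put $\eta=\varepsilon\theta^2/2$. We claim that if $[i,l]$ has rank at most $j$, where $1\le j\le L$, and length $r\ge g/\eta$, then some window $[p,l]$ has rank at most $j-1$ and length at least $\eta r$.

Let $\rho=\varepsilon\theta r/2$, so that $\rho\ge g/\theta\ge2g$. Let $p$ be the least index with $h_l-h_p\le\rho$. By (4),
$$X(p)-X(i)\ge\theta r-\rho\ge\theta r/2\ge2g.$$
Hence $p\ge i+2$ and $h_p-h_i\ge g$. It follows that $\sigma(i,p)=\varepsilon(X(p)-X(i))\ge\rho$. By Lemma 7, $[p,l]$ has rank at most $j-1$.

For its length, recall that $h_l-h_{p-1}>\rho$. If the leap into $v_p$ is short, then $h_l-h_p>\rho-g\ge\rho/2\ge\theta\rho$. If it is long, then (4) gives
$$h_l-h_p\ge X(l)-X(p)=X(l)-X(p-1)>\theta\rho.$$
Since $\theta\rho=\eta r$, the claim holds.

Apply the claim $L$ times, starting from $[0,l]$. The length condition holds each time, because the hypothesis $D\ge b\,\eta^{-L-1}$ and the inequality $\eta\le\theta^2$ give $\eta^{L-1}\theta D\ge g/\eta$. We obtain a window of positive length and rank at most $0$, which is impossible. ∎

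## 5 Lower Bound

Let $\mathrm{Size}(s,d,\varepsilon)$ be the least $S$ such that every monotone circuit of size at most $s$ and depth at most $d$ has an equivalent monotone $\varepsilon$-resilient circuit of size at most $S$. Define $\mathrm{Size}_\kappa(s,d,\varepsilon)$ in the same way, with the resilient circuit restricted to depth at most $\kappa d$. Below, $c$ is a sufficiently large absolute constant and $s$ is sufficiently large.

**Theorem 8 (Main Theorem).** *For $c\log s\le d\le s$ and $0<\varepsilon\le1/20$,*
$$\mathrm{Size}(s,d,\varepsilon)=s^{\Theta\left(1+\frac{\log d}{\log(\varepsilon^{-1}\log s)}\right)},$$
*with absolute implied constants. For fixed $\varepsilon$, fixed $\kappa\ge100$, and $c\log s\le d\le s^{1/20}$,*
$$\mathrm{Size}_\kappa(s,d,\varepsilon)=s^{\Theta(\log(d/\log s))}.$$

Both lower bounds are cases of one tradeoff.

**Theorem 9 (Size–Depth Tradeoff).** *For $c\log s\le d\le s^{1/20}$ there is a monotone circuit of size at most $s$ and depth at most $d$ such that every equivalent monotone $\varepsilon$-resilient circuit of depth $D$ has size at least*
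$$s^{\Omega\left(1+\frac{\log(d/\log s)}{\log(\Gamma/\varepsilon)}\right)},\qquad\text{where }\ \Gamma=\min\{\log D,\ 1+D/d\}.$$

For example, take $d=\log^2s$ and constant $\varepsilon$. Polynomial size is attainable by Theorem 2, but it requires depth $2^{(\log s)^{\Omega(1)}}$. So a large increase in depth, as in [6], cannot be avoided in this model.

### 5.1 A Function That Needs Many Exchanges

We need a small monotone circuit whose KW game takes many exchanges even when the messages are long. Bounds of this kind go back to Raz and McKenzie [12] and de Rezende, Nordström and Vinyals [13]. We prove one directly with the parameters we need, using the method of fixing overly likely coordinates from [14].

Let $1\le k\le n$ with $n\ge2$, and set
$$N=16n,\qquad M=2^{14}n^2,\qquad \pi=\frac1{32n}.$$
Take layers $1,\dots,k+2$, each consisting of $N$ *cells* of $M$ vertices. Add a start vertex $v_0$, and fix a cell $c_0$ of layer 1. For $u$ in the last layer, put $F_u=1$. For $v$ in layers $1,\dots,k+1$, put
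$$F_v=\bigwedge_{\text{cells }c'\text{ of the next layer}}\ \bigvee_{u\in c'}(z_{vu}\wedge F_u).$$
The function is $F=\bigvee_{u\in c_0}(z_{v_0u}\wedge F_u)$, where the $z_{vu}$ are distinct variables. It has a monotone circuit of size $O(n^7)$ and depth $O(k\log n)$.

**Lemma 10.** *If $k(T+2)\le n$, then no protocol with $k$ exchanges and $T$-bit messages solves the monotone KW game for $F$.*

**Proof.** Alice's input is described by a set $x$ containing $v_0$ and one vertex from each cell. She sets $z_{vu}=1$ exactly when $v,u\in x$. Backward induction gives $F_v=1$ for the chosen vertices, so $F=1$.

Bob's input is described by a map $y$ that assigns to each vertex either $\bot$ or a cell of the next layer. We require $y_{v_0}=c_0$, and $y_u=\bot$ on the last layer. He sets $z_{vu}=0$ exactly when $u\in y_v$ and $y_u=\bot$. Backward induction gives $F_v=0$ whenever $y_v\ne\bot$, so $F=0$. A correct answer is thus a pair $(v,u)$ with
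$$v,u\in x,\qquad u\in y_v,\qquad y_u=\bot. \tag{5}$$

Give $x$ the uniform distribution. On layers $1,\dots,k+1$, let the $y_v$ be independent, taking each cell with probability $\pi/N$ and $\bot$ with probability $1-\pi$. Write $\Pr_X$ and $\Pr_Y$ for these distributions conditioned on sets $X$ and $Y$.

After $i$ exchanges we maintain a nonempty rectangle $X\times Y$ on which the transcript is constant, a *path* $v_0,\dots,v_i$, and vertex sets $U,W$ that contain the path. Every $x\in X$ contains $U$. All $y\in Y$ agree on $W$, where their values are not $\bot$. The path satisfies $v_{j+1}\in y_{v_j}$.

Let $\delta_X$ be the probability of $X$ given $x\supseteq U$. Let $\delta_Y$ be the probability of $Y$ given the fixed values on $W$. Write $U^\circ,W^\circ$ for the parts of $U,W$ off the path. The invariants are:

1. $\delta_X\ge2^{|U^\circ|-i(T+2)}$ and $\delta_Y\ge2^{|W^\circ|-i(T+2)}$.
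2. Every $y\in Y$ equals $\bot$ on $U^\circ$, and every $x\in X$ avoids $W^\circ$.
3. Any assignment of non-$\bot$ values to $j$ vertices outside $W$ has $\Pr_Y$ at most $(2\pi/N)^j$.
4. For every $x\in X$, its vertex $u$ in the cell $y_{v_i}$ is *open*, meaning that $\Pr_Y[y_u\ne\bot]\ge\pi/2$.

They hold for $i=0$ with all inputs and $U=W=\{v_0\}$. Suppose they hold for some $i<k$.

*Alice's message.* Restrict $X$ to her most likely message, which divides $\delta_X$ by at most $2^T$. By invariants 2 and 4, the cell $y_{v_i}$ is disjoint from $U$. Restrict $X$ to the most likely vertex $u$ in this cell, put $v_{i+1}=u$, and add $u$ to $U$. This does not decrease $\delta_X$.

While some vertex outside $U$ belongs to $x$ with $\Pr_X\ge2/M$, restrict $X$ to contain it and add it to $U$. Each addition at least doubles $\delta_X$. Since $\delta_X\le1$, we end with $|U^\circ|\le n$. By invariant 2, neither $u$ nor any vertex of $U^\circ$ lies in $W$.

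*Bob's message.* Restrict $Y$ to those $y$ that equal $\bot$ on $U^\circ$ and for which $y_u$ is a cell disjoint from $U$. By invariants 3 and 4, this event has probability at least
$$\frac\pi2-n\cdot\frac{2\pi}N-n\cdot4\pi^2=\frac\pi4 .$$
Restrict further to Bob's most likely message, and then to the most likely value of $y_u$. Add $u$ to $W$. Together these operations multiply $\delta_Y$ by at least
$$\frac\pi4\cdot2^{-T}\cdot\frac1N\cdot\frac N\pi=2^{-T-2}.$$

Choose a maximal set $J$ outside $W$, possibly empty, on which some assignment of non-$\bot$ values has $\Pr_Y\ge(2\pi/N)^{|J|}$. Restrict to that assignment and add $J$ to $W$. This multiplies $\delta_Y$ by at least $2^{|J|}$, and maximality restores invariant 3. Bob's half of invariant 1 now holds for $i+1$, so $|J|\le n$ and $\delta_Y\ge2^{-n}$. Also $J$ is disjoint from $U$, because $y$ equals $\bot$ on $U^\circ$.

*Restoring openness.* Let $E$ be the set of vertices of the cell $y_u$ that are not open. They lie outside $U\cup W$, in layer $i+2\le k+1$. By Markov's inequality, with $\Pr_Y\ge1/3$ at most $3\pi|E|/4$ of them have a value other than $\bot$. Given only the fixed values on $W$, this event has probability at most $e^{-\pi|E|/32}$ by the Chernoff bound. Thus
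$$2^{-n}/3\le e^{-\pi|E|/32},\qquad\text{so}\qquad |E|\le64n/\pi=2^{11}n^2.$$
Remove from $X$ every $x$ that meets $E\cup J$. These vertices are outside $U$, so the fraction removed is at most $(2^{11}n^2+n)\cdot2/M\le1/2$. All four invariants now hold for $i+1$.

*The answer.* After $k$ exchanges, one pair $(v,u)$ must satisfy (5) throughout $X\times Y$. Since $y_v$ is constant on $Y$ and is not $\bot$, invariant 3 gives $v\in W$. Since $v\in x$, invariant 2 gives $v=v_j$ for some $j$. If $j<k$, then $u=v_{j+1}$ and $y_u\ne\bot$. If $j=k$, then $u$ is open, so $y_u\ne\bot$ for some $y\in Y$. Both cases contradict (5). ∎

### 5.2 Proof of the Tradeoff

**Proof of Theorem 9.** Let $n=\lfloor s^{1/8}\rfloor$ and $k=\lfloor2d/(c\log s)\rfloor$. Then $2\le k\le\sqrt n$, and $F$ has a monotone circuit of size at most $s$ and depth at most $d$. Put $b=\lfloor\frac14\log n\rfloor$, so that $kb=\Theta(d)$.

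Consider a monotone $\varepsilon$-resilient circuit for $F$ of size $S$ and depth $D$. We may assume that it is leveled, at the cost of a factor 2 in the exponent. Since $F$ depends on at least $n$ variables, $S\ge n$.

Suppose that, for some $1\le L\le\log n$, Theorem 4 gives a protocol with at most $k$ exchanges. Then
$$S>n^{L/4}. \tag{6}$$
Otherwise its messages would have $T=O(n^{1/4}\log^5n)$ bits. This gives $k(T+2)\le n$, contrary to Lemma 10.

Part (a) gives such a protocol for
$$L_1=\left\lfloor\frac{\log k}{\log(5\varepsilon^{-1}\log^2D)}\right\rfloor,$$
provided $L_1\ge1$.

To use part (b), note first that $D>kb$. Indeed, from a node that is true on $z$ and false on $z'$, the players can descend $b$ levels to another such node in one exchange. Alice sends the values of the at most $2^b$ candidates, and Bob names one. If $D\le kb$, this contradicts Lemma 10.

Now put $\theta=(k-1)b/(3D)$. Then $0<\theta<1/3$ and $1/\theta=O(D/d)$. Let
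$$L_2=\left\lfloor\frac{\log k}{\log(2/(\varepsilon\theta^2))}\right\rfloor-1 .$$
If $L_2\ge1$, then $D/b>k\ge(2/(\varepsilon\theta^2))^{L_2+1}$. So part (b) gives a protocol with at most $3\theta D/b+1=k$ exchanges.

By (6), $S\ge n^{\max\{1,\,L_1/4,\,L_2/4\}}$. Since $\log k=\log(d/\log s)-O(1)$, this is the stated bound. ∎

**Proof of Theorem 8.** The upper bounds are Theorems 2 and 1.

For the first lower bound we may assume $d\le s^{1/20}$, since lowering $d$ to this value changes $\log d$ by only a constant factor. We may also assume that the resilient circuit has size at most $s^{\log s}$, as otherwise the bound holds already. Then $\Gamma\le\log D\le\log^2s$. Theorem 9 gives the exponent
$$\Omega\left(1+\frac{\log d-\log\log s}{\log(\varepsilon^{-1}\log s)}\right)=\Omega\left(1+\frac{\log d}{\log(\varepsilon^{-1}\log s)}\right).$$
For the second lower bound, apply Theorem 9 with $\Gamma\le1+\kappa$. ∎

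**Related techniques.** Algorithm 2 borrows two familiar devices. Sampling nodes and continuing from the best one is used in Aldous's local search algorithm [15]. Ullman and Yannakakis [16] use hitting sets to shorten paths in directed graphs. For formulas, property (M2) corresponds to the noise-preserving KW transformation of Braverman et al. [4].
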